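# How Much Trimming Does the Refined OPG Estimator Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined outer product of gradients (rOPG) estimator of the single-index model is known to be root-$n$ normal when points with estimated index density below $n^{-\epsilon}$ are trimmed, for small $\epsilon$. We determine how far the trimming can be relaxed when the covariates and errors are normal, the dimension $p$ is fixed, the bandwidth is $h\propto n^{-1/5}$, and the kernel $K$ is Lipschitz, unimodal and light tailed. The critical level is $(p+1)K(0)/(nh)$, constant included. Just above it, the suitably started iteration is root-$n$ efficient. Just below it, the error is $n^{-2/5}$ up to logarithmic factors. For the usual compactly supported kernels, the error below this level, and also without trimming, has exact order $n^{-2/5}/\log n$ and a stable limit of index $1/2$. A second threshold concerns the initial value. If the trimming requires more than $3p/2$ observations per window, every start bounded away from orthogonality to the index succeeds. If it requires fewer, the iteration has traps, and we find the exact exponent of its radius of attraction.

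## 1. INTRODUCTION

Consider the single-index model
$$Y=g(\theta_0^\top X)+\varepsilon, \tag{1}$$
where $g$ is an unknown link and $\theta_0$ is a unit vector in $\mathbb R^p$. Härdle and Stoker (1989) estimated $\theta_0$ by averaging nonparametric gradients, and Samarov (1993) considered their outer products. Hristache, Juditsky, and Spokoiny (2001) and Xia, Tong, Li, and Zhu (2002) refined such estimators by smoothing along the current estimate of the index. Xia (2006) derived the asymptotic distribution of the rOPG estimator. His Corollary 4.3 shows that, for normal covariates, it is as efficient as refined minimum average variance estimation.

Like many results of this kind since Robinson (1988), that theorem involves trimming. Local gradients are discarded where the estimated density of the index is below a multiple of $n^{-\epsilon}$. Powers of $n^{\epsilon}$ enter the remainder terms, so $\epsilon$ must be small. This leaves open whether the estimator needs the trimming or only the proof does.

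We show that the estimator needs it, even in the normal linear model. In the normal model with a smooth link we find exactly how much. The exponent $\epsilon$ can be raised to $4/5$. At $4/5$ the answer depends on the constant, and for compact kernels any larger exponent fails. We also show that lighter trimming requires a better initial value, and we determine the trade-off.

Both effects come from the tails of the index, where a window holds few observations. If these lie close to a hyperplane, the fitted slope is huge. Windows with $p+1$ observations then dominate the estimation error. Windows with fewer than $3p/2$ observations can hold the iteration at a wrong direction.

The instability of a single local polynomial fit in a sparse window is well known; see Seifert and Gasser (1996). The closest analogues of our limit theorem concern inverse probability weighting, where Khan and Tamer (2010) found slow rates and Ma and Wang (2020) found nonnormal limits that depend on the trimming. See also Sasaki and Ura (2022). There the population weights are heavy tailed. Here the problem is regular, and the smoother creates the heavy tails. We know of no earlier necessary trimming condition, nonnormal limit, or exact radius of attraction for rOPG.

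Section 2 describes the estimator, Section 3 states the results, and Section 4 contains the proofs.

## 2. THE REFINED OPG METHOD AND ITS TRIMMING

Let $(X_i,Y_i)$, $i\le n$, be a random sample from (1), and write $X_{ij}=X_i-X_j$. For a unit vector $\theta$ put
$$w_{ij}=K(\theta^\top X_{ij}/h),\qquad N_j(\theta)=\sum_{i=1}^n w_{ij}.$$
Thus $N_j/(nh)$ is the kernel estimate of the density of $\theta^\top X$ at $\theta^\top X_j$.

**Step 1.** Let $b_j(\theta)$ be the slope that minimizes $\sum_i w_{ij}(Y_i-a-b^\top X_{ij})^2$. Put $\rho_j=\rho(N_j(\theta))$, where $\rho$ is the trimming function. If the minimizer is not unique, put $\rho_j=0$ and $b_j=0$.

**Step 2.** Let $T(\theta)$ be a leading unit eigenvector of $\Sigma(\theta)=n^{-1}\sum_j\rho_jb_jb_j^\top$, signed so that $\theta^\top T(\theta)\ge0$.

**Step 3.** Iterate $\theta^{(m+1)}=T(\theta^{(m)})$.

We use the following conditions. The letter $C$ denotes positive constants.

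**(C1)** $X\sim N(0,I_p)$ with $p\ge2$ fixed. The error $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X$.

**(C2)** The link $g$ is nonconstant and has a bounded continuous second derivative.

**(C3)** $K$ is an even Lipschitz probability density, nonincreasing on $[0,\infty)$, with $K(v)\le Ce^{-|v|/C}$.

We call $K$ *compact* if it vanishes outside $[-1,1]$ and $K(v)\ge(1-|v|)^C/C$ on that interval. The Epanechnikov, quartic and triangular kernels are compact. The normal kernel satisfies (C3).

**(C4)** The bandwidth is $h\propto n^{-1/5}$. The function $\rho$ is fixed, nondecreasing and Lipschitz. It vanishes exactly on $[0,c]$ and equals 1 for large arguments. The ratio $c/K(0)$ is not an integer. If $K$ is not compact, then $c>pK(0)$.

The trimming level for the density is $c/(nh)\propto n^{-4/5}$. Because $N_j\ge K(0)$, a function with $\rho(K(0))=1$ gives the untrimmed estimator. For large $n$, so does any exponent $\epsilon>4/5$. Put
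$$k=\max\{p+1,\lceil c/K(0)\rceil\},\qquad \nu=k-p .$$
Then $k$ is the smallest number of observations with which a window can be retained.

## 3. ASYMPTOTIC DISTRIBUTIONS AND THE INITIAL VALUE

Let $Q=I-\theta_0\theta_0^\top$, $\lambda_0=Eg'(\theta_0^\top X)^2$ and $A_n=n^{-1}\sum_i g'(\theta_0^\top X_i)QX_i\varepsilon_i$. For $\nu\le p/2$ define
$$r=\frac{2(p-2\nu)}{5(2p-2-\nu)}\in[0,1/5).$$
Fix any $\eta_0\in(0,1)$ and let
$$\Theta_n=\begin{cases}\{\theta:\theta^\top\theta_0\ge\eta_0\}, & k>3p/2,\\ \{\theta:|\theta-\theta_0|\le n^{-r-\eta_0}\}, & k\le 3p/2.\end{cases}$$
Below, $\hat\theta$ is any iterate $\theta^{(m)}$ with $\theta^{(0)}\in\Theta_n$ and $m\ge n^{1/5}$. Both $\theta^{(0)}$ and $m$ may depend on the data. If $|\theta^{(0)}-\theta_0|\le h$, then $m\ge2$ suffices.

**THEOREM 3.1.** *Suppose (C1)–(C4) hold and $c>(p+1)K(0)$. Then $\hat\theta-\theta_0=A_n/\lambda_0+o_p(n^{-1/2})$. Hence*
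$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{D}N(0,\sigma^2Q/\lambda_0).$$

This is the variance in Corollary 4.3 of Xia (2006), and it is the information bound for a known link.

The next theorem involves two constants. Let $c_p=E(|\xi||Z||Z_1|)^{1/2}$, where $\xi\sim N(0,1)$ and $Z\sim N(0,I_{p-1})$ are independent. For $x\in(0,\infty)^{p+2}$, let $v_0<\dots<v_{p+2}$ have successive gaps $x$, and put $V(x)^2=\min_a\sum_{i=1}^{p+1}(v_i-a)^2$. Let $\omega(x)$ be the sum of $\rho\{\sum_{i=1}^{p+1}K(v_i-v_j)\}$ over those $1\le j\le p+1$ for which $(v_j-1,v_j+1)$ contains $v_1,\dots,v_{p+1}$ but neither $v_0$ nor $v_{p+2}$. Put
$$D=2(p+2)!\int\{\omega(x)/V(x)\}^{1/2}(v_{p+2}-v_0)^{-p-3}\,dx .$$

**THEOREM 3.2.** *Suppose (C1)–(C4) hold and $c<(p+1)K(0)$.*

*(i) For some $C$, with probability tending to 1,*
$$n^{-2/5}(\log n)^{-C}\le|\hat\theta-\theta_0|\le n^{-2/5}(\log n)^{C}.$$

*(ii) If $K$ is compact, then $0<D<\infty$ and*
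$$2nh^3\log(nh)\,(\hat\theta-\theta_0)\xrightarrow{D}S/\lambda_0,\qquad Ee^{iu^\top S}=\exp(-\sigma c_pD\,|Qu|^{1/2}).$$

In particular, the untrimmed estimator with a compact kernel has a limit distribution without a mean. The next result shows that the exponent in $\Theta_n$ cannot be improved.

**THEOREM 3.3.** *Suppose (C1)–(C4) hold and $k<3p/2$. Let $\theta^*$ be a nonrandom unit vector, possibly depending on $n$, with $\theta_0^\top\theta^*\ge0$ and $\delta_n=|\theta^*-\theta_0|\ge n^{-r+\eta_0}$. With probability tending to 1 there is a unit vector $\vartheta$ with $|\vartheta-\theta^*|\le\delta_n/\log n$ such that $T$ maps the cap*
$$\{\theta:|\theta-\vartheta|\le h/(\log n)^2\}$$
*into itself. On this cap the leading eigenvalue of $\Sigma(\theta)$ exceeds a positive power of $n$. If $c>pK(0)$, the cap contains a fixed point of $T$.*

Theorems 3.1–3.3 immediately give the following.

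**COROLLARY 3.4.** *Suppose (C1)–(C4) hold and $k<3p/2$. Let $\varrho_n$ be the supremum of the radii $\varrho$ such that $\limsup_m|\theta^{(m)}-\theta_0|\le n^{-1/3}$ whenever $|\theta^{(0)}-\theta_0|\le\varrho$. Then $\varrho_n=n^{-r+o_p(1)}$.*

For example, take $p=10$. Requiring 11 observations per window gives the rate $n^{-2/5}$, up to logarithms. Requiring 12 restores efficiency, with radius of attraction $n^{-3/20+o_p(1)}$. Requiring 16 gives efficiency from every start with $\theta_0^\top\theta^{(0)}\ge\eta_0$.

The traps are small. Theorem 3.3 concerns the worst initial value and does not say that a randomly chosen one is trapped. The negative results limit any general theorem that covers the normal design, whereas the positive results are proved only under (C1).

## 4. PROOFS

Write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le(\log n)^Cb$ for large $n$. A quantity is *negligible* if it is smaller than every power of $1/n$. An event has *overwhelming probability* if its complement has negligible probability. Let $\phi$ be the standard normal density and put
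$$L=(\log n)^2,\qquad M(t)=nh\phi(t),\qquad \Lambda=(\log n)^{C_0},$$
where $C_0$ is fixed in the proof of Lemma 4.1. Note that $(nh)^{-1}\asymp h^4$.

For a unit vector $\theta$ write $\delta=|\theta-\theta_0|$, $Q_\theta=I-\theta\theta^\top$, $t_i=\theta^\top X_i$ and $z_i=Q_\theta X_i$. With overwhelming probability, for all $\theta$ and $|t|\le\log n$,
$$\max_i(|X_i|\vee|\varepsilon_i|)\le\log n,\qquad \#\{i:|t_i-t|\le10Lh\}\lesssim1+M(t). \tag{2}$$
We work on this event. On each interval in (2), $M$ varies by a factor $1+o(1)$. Weights with $|t_i-t_j|>Lh$ are negligible.

The count in (2), and the uniform bounds for kernel sums below, follow from Bernstein's inequality on a grid of $(\theta,t)$ of polynomial size. Under the first part of (2), the kernel sums have polynomial Lipschitz constants, and each counting slab lies in a slightly wider grid slab. Truncating the variables at $\log n$ changes the means negligibly.

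Let $\gamma_\theta(t)=E\{g'(\theta_0^\top X)\mid\theta^\top X=t\}$ and $\lambda(\theta)=E\gamma_\theta(\theta^\top X)^2$. If $g_l$ are the normalized Hermite coefficients of $g'$, then $\lambda(\theta)=\sum_lg_l^2(\theta^\top\theta_0)^{2l}$. Thus $\lambda$ is continuous, equals $\lambda_0$ at $\theta_0$, and is bounded away from zero on $\Theta_n$. With $\gamma_j=\gamma_\theta(t_j)$, decompose
$$b_j=\gamma_j\theta_0+d_j,\qquad d_j=\alpha_j\theta+\beta_j,\qquad \beta_j\perp\theta .$$
Write $\langle a\rangle=n^{-1}\sum_j\rho_ja_j$ and $B(\theta)=\langle\alpha\beta\rangle$.

Call window $j$ *dense* if $M(t_j)>\Lambda$, and *sparse* otherwise. By (2), there are $\tilde O(1/h)$ sparse windows, and $\sum_{\rm dense}1/M(t_j)\lesssim1/h$. Define
$$\|u\|_\theta=h|u|+|Q_\theta u|,\qquad s(\theta)=(nh^2)^{-1}\sum_{\rm sparse}\rho_j\|d_j\|_\theta^2 .$$
The norms at $\theta$ and $\theta'$ agree within a factor 2 when $|\theta-\theta'|\le h$.

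An *$l$-cluster* for $\theta$ is a set $I$ of $l$ observations with $|X_i|\le\log n$, $M(t_i)\le4\Lambda$ and $|t_i-t_j|\le4Lh$ for $i,j\in I$. Put
$$F_I(\theta)=1+\sup\{\|u\|_\theta:|u^\top X_{ij}|\le1\text{ for all }i,j\in I\},\qquad W_l(\theta)=\sum_{l\text{-clusters }I}F_I(\theta)^2 .$$
A large value of $F_I$ means that the cluster is nearly flat.

We shall use one perturbation fact. Let a symmetric matrix $\Sigma_0$ have leading unit eigenvector $e$ and spectral gap $\Gamma$, and let $E$ be symmetric with $\|E\|\le\Gamma/4$. The leading eigenvalue $\lambda_1$ of $\Sigma_0+E$ is simple. Projecting the eigenvalue equation on $e^\perp$ shows that its eigenvector is proportional to
$$e+\{\lambda_1I-Q_e(\Sigma_0+E)Q_e\}^{-1}Q_eEe, \tag{3}$$
with the inverse taken on $e^\perp$. Its angle with $e$ is therefore at most $2|Q_eEe|/\Gamma$.

Conditions (C1)–(C4) are assumed in all the lemmas.

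**LEMMA 4.1.** *With overwhelming probability, for all $\theta$ and all $j$ with $M=M(t_j)\ge\Lambda/2$, we have $N_j\ge M/2$, $\rho_j=1$, $h|\alpha_j|\lesssim M^{-1/2}$, $|\beta_j|\lesssim M^{-1/2}+h\delta$, and*
$$\beta_j=M^{-1}\sum_iw_{ij}z_i\varepsilon_i+\tilde O\{M^{-1}+(h+\delta)M^{-1/2}+h\delta\}.$$

It follows that
$$n^{-1}\sum_{\rm dense}\alpha_j^2\lesssim h^2,\qquad n^{-1}\sum_{\rm dense}|\beta_j|^2\lesssim h^4+h^2\delta^2. \tag{4}$$

**LEMMA 4.2.** *With overwhelming probability, $n^{-1}\sum_{\rm dense}\gamma_j\beta_j=A_n+\tilde O(h\delta+h^3)$ uniformly for $\delta\le h$.*

**LEMMA 4.3.** *(a) Suppose (2) holds, $|\theta-\theta'|\le h$, $\rho_j>0$ and $M(t_j)\le2\Lambda$. Then $\|d_j\|_\theta\lesssim F_I(\theta')$ for some $k$-cluster $I$ for $\theta'$ whose members satisfy $|t_i-t_j|\le Lh$. Consequently $s(\theta)\lesssim W_k(\theta')/(nh^2)$.*

*(b) For nonrandom $\theta'$, fixed $l>p$ and $n^{1/8}\le y\le n$, we have $P\{W_l(\theta')>y^2\}\lesssim h^{-1}y^{p-l}$.*

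In particular, with probability tending to 1,
$$W_{p+1}(\theta_0)\lesssim h^{-2},\qquad W_l(\theta_0)\le n^{1/4}\quad\text{for fixed }l\ge p+2. \tag{5}$$

**LEMMA 4.4.** *With probability tending to 1, every $\hat\theta$ equals $T(\theta)$ for some $\theta$ with $\delta\lesssim h^2$, and, uniformly,*
$$\hat\theta-\theta_0=\{\lambda_0^{-1}I+o(1)\}\{A_n+B(\theta)+\tilde O(h^3)\},\qquad |B(\theta)|\lesssim h^3+\frac{W_k(\theta_0)}{nh}.$$

In the next lemma and in the proof of Theorem 3.2, indices are taken at $\theta_0$. For a set $I$ of $p+1$ observations, let $(a_I/h)\theta_0+\beta_I$, with $\beta_I\perp\theta_0$, be the slope of the affine function through the points $(X_i,\varepsilon_i)$, $i\in I$. Put $V_I^2=\min_a\sum_{i\in I}(t_i/h-a)^2$.

**LEMMA 4.5.** *Let $k=p+1$. For some $\eta>0$, the following hold with probability tending to 1, uniformly for $\delta\le n^{-1/3}$.*

*(a) If $K$ is compact, then*
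$$B(\theta)=(nh)^{-1}\sum_I\omega_Ia_I\beta_I+O(n^{-2/5-\eta}),$$
*where $\omega_I$ is the sum of $\rho(N_j(\theta_0))$ over those $j$ with $\{i:|t_i-t_j|<h\}=I$.*

*(b) If $c>pK(0)$, then $B(\theta)=\tilde B+O(n^{-2/5-\eta})$, where $\tilde B$ is the sparse part of $B(\theta_0)$ computed with the kernel $K(v)1\{|v|\le L\}$.*

**Proof of Theorem 3.1.** Here $k\ge p+2$. By (5), the term $B(\theta)$ in Lemma 4.4 is $\tilde O(n^{-11/20})$. Apply the central limit theorem to $A_n$. ∎

**Proof of Theorem 3.2.** We begin with (ii). Put
$$R_n=h^{-1}\{2\log(nh)\}^{-1/2},\qquad \psi_I=(\omega_I/V_I)^{1/2},\qquad U_I=\omega_Ia_I\beta_I/R_n^2 .$$
By Lemmas 4.4 and 4.5, it suffices to show that $\sum_IU_I$ converges in distribution to $S$.

Condition on all the indices. By Lemma 4.7 below, $U_I$ is distributed as $(\psi_I/R_n)^2\Xi$, where $\Xi$ is isotropic in $\theta_0^\perp$ with tail index $1/2$. Moreover, $\sum\psi_I/R_n\to D$ and $\max\psi_I/R_n\to0$ in probability. Hence, away from the origin, the conditional mean measure of the points $U_I$ converges to the isotropic measure $\Pi$ on $\theta_0^\perp$ with
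$$\Pi\{y:|e^\top y|>x\}=(2/\pi)^{1/2}\sigma c_pDx^{-1/2}$$
for unit $e\perp\theta_0$.

We use Theorem 1 of Arratia, Goldstein, and Gordon (1989). Consider indicators, each independent of those outside its neighborhood. The total variation distance between their sum and the Poisson law with the same mean is at most $2(b_1+b_2)$. Here $b_1$ sums the products of probabilities over neighboring pairs, including the diagonal, and $b_2$ sums the joint probabilities over distinct neighbors.

Apply this to the events $U_I\in\mathcal A$, where $\mathcal A$ is bounded away from zero, and call two sets neighbors if they intersect. Sets with $\omega_I>0$ consist of consecutive order statistics, so each has at most $2p+1$ neighbors. Thus $b_1\to0$ in probability. Outside an event of negligible probability, $U_I\in\mathcal A$ forces $I$ to be a cluster with $F_I\gtrsim1/h$. Lemma 4.6(c) therefore gives $Eb_2\lesssim h^{1/4}$. The mean counts and void probabilities converge, so the points $U_I$ converge to a Poisson process with intensity $\Pi$.

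The small points satisfy
$$\sum_IE\bigl(|U_I|1\{|U_I|\le x\}\bigm|t_1,\dots,t_n\bigr)\le Cx^{1/2}\sum_I\psi_I/R_n .$$
Letting $x\to0$ shows that $\sum U_I$ converges to the sum of the Poisson points. Its characteristic exponent is
$$\int(1-\cos u^\top y)\,d\Pi(y)=\sigma c_pD|Qu|^{1/2},$$
because $\int_0^\infty x^{-1/2}\sin x\,dx=(\pi/2)^{1/2}$. This proves (ii).

The upper bound in (i) follows from Lemma 4.4 and (5). For compact $K$, the lower bound follows from (ii). Otherwise $c>pK(0)$, and it suffices to prove that $|\tilde B|\gtrsim n^{-2/5}$ with probability tending to 1.

Choose $v_*\in(0,1)$ with $(p+1)K(v_*)>c$. The region $\{t:1/L\le M(t)\le2/L\}$ contains $\gtrsim1/h$ disjoint intervals of length $8Lh$. With probability of order $L^{-p-1}$, such an interval contains exactly $p+1$ indices, all in its central part of length $v_*h$. For two intervals, the joint probability is $1+o(1)$ times the product. By Chebyshev's inequality, the family $\mathcal J$ of sets obtained in this way has $|\mathcal J|\gtrsim1/h$ with probability tending to 1.

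For $j\in I\in\mathcal J$, the fit with the truncated kernel interpolates the observations in $I$. On $I$ we have $Y_i-\gamma_jt_i=\text{const}+\varepsilon_i+O(h^2)$. Thus $d_j$ differs from $(a_I/h)\theta_0+\beta_I$ by $O(h^2F_I)$ in $\|\cdot\|_{\theta_0}$. By (5),
$$\tilde B=\tilde B_0+(nh)^{-1}\sum_{I\in\mathcal J}q_I\Xi_I+\tilde O(h^4).$$
Here $\tilde B_0$ is determined by the indices and the observations outside $\mathcal J$. Given these, the $\Xi_I$ are independent copies of $\Xi$, and the $q_I$ are constants bounded away from zero.

Fix a unit $e\perp\theta_0$ and let $x=(|\mathcal J|/\log n)^2$. The number $l$ of sets with $|e^\top\Xi_I|\ge x$ tends to infinity in probability. Given their absolute values, the variables $e^\top\Xi_I$ have independent fair signs. By Erdős (1945), a randomly signed sum with $l$ terms of size at least $a$ lies in any given open interval of length $2a$ with probability at most $Cl^{-1/2}$. Hence $|\tilde B|\gtrsim x/(nh)\gtrsim n^{-2/5}$ with probability tending to 1. ∎

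**Proof of Theorem 3.3.** Put
$$\mu(\Delta)=\Delta^{p-1-\nu/2}h^{-p}(nh)^{-\nu/2}\asymp\Delta^{p-1-\nu/2}n^{(p-2\nu)/5}. \tag{6}$$
Write $\delta=\delta_n$. Then $\delta\ge h$ for large $n$, and $\mu(\delta)$ exceeds a positive power of $n$. For a small $\eta>0$ define $\tau$ by $1/(n\tau^2)=n^\eta\delta/h$. We shall find $k$ isolated observations within $O(\tau)$ of a hyperplane.

*Configurations.* Use the coordinates $x=t\theta^*+z$ with $z\perp\theta^*$. Let $t_*>0$ solve $M(t_*)=L^{-2}$, and let $G$ be the first-order Taylor polynomial of $g(\theta_0^\top x)$ at $t_*\theta^*$. Identify the $z$-space with $\mathbb R^{p-1}$ and fix points $\zeta_1,\dots,\zeta_k$ in it, any $p$ of which are affinely independent. Put $e_i=1\{i>p\}$ and fix a small constant $c_1>0$.

Let $(a,u)$ range over $\tau\mathbb Z\times\tau\mathbb Z^{p-1}$, subject to $|a|\le1/\log n$ and $|u|\le\delta/\log n$. Put
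$$y(x)=(t-t_*-a-u^\top z)/\tau,\qquad \vartheta=(\theta^*-u)/|\theta^*-u| .$$
A *configuration* is a grid point together with $k$ distinct observations, relabeled $1,\dots,k$, such that
$$|z_i-\zeta_i|\le c_1,\qquad |y(X_i)-e_i|\le c_1,\qquad |Y_i-G(X_i)-e_i|\le c_1 .$$
The Taylor remainder is bounded on these sets. Each requirement is therefore met by a given observation with probability of order $\tau/(nhL^2)$. Up to logarithmic factors, the number $\mathcal N$ of configurations has mean
$$\tau^{-1}(\delta/\tau)^{p-1}(\tau/h)^k=n^{-\eta\nu/2}\mu(\delta),$$
which diverges if $\eta$ is small.

Configurations on disjoint observations are independent. Given one configuration, consider another that shares $l\ge1$ of its observations. Its grid point satisfies $|a'-a+(u'-u)^\top z_i|\le2\tau$ at each shared observation. By general position, at most $C(\delta/\tau)^{(p-l)_+}$ grid points qualify. The conditional expected number of such configurations is thus at most
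$$C(\delta/\tau)^{(p-l)_+}(\tau/h)^{k-l}.$$
For $l\le p$ this is $\tilde O\{h(h/\delta)^{l-1}\}E\mathcal N$. For $l>p$ it is bounded. Hence $\mathcal N/E\mathcal N\to1$ in probability.

Call a configuration *good* if no other observation is within $3Lh$ of the hyperplane $\{y=0\}$, and if $W_k(\vartheta)\le nh^2$ when computed from the other observations. Given a configuration, the first condition fails with probability $O(1/L)$. By Lemma 4.3(b), the second fails with probability $\tilde O(n^{-1/10})$. Markov's inequality shows that a good configuration exists with probability tending to 1.

*The iteration near a good configuration.* Let $|\theta-\vartheta|\le h/L$. In the window centered at any of the $k$ observations, these $k$ observations have weights $K(0)+o(1)$, and all other weights are negligible. As $kK(0)>c$, the factor $\rho_j$ is bounded away from zero.

The matrix with rows $(1,e_i,\zeta_i^\top)$ has rank $p+1$, and $Y_i-G(X_i)=y(X_i)+O(c_1)$. For small $c_1$, the fitted coefficient of $y$ is therefore close to 1, and the other coefficients in the fit of $Y-G(X)$ are bounded. Thus $b_j=(q_j/\tau)\vartheta+\tilde O(1)$ with $q_j\in[1/2,2]$.

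For the remaining windows, the clusters in Lemma 4.3(a) avoid the configuration. That lemma and (4) give, for sums over these windows,
$$n^{-1}\sum\rho_j|b_j|^2\lesssim1,\qquad n^{-1}\sum\rho_j|Q_\vartheta b_j|^2\lesssim\delta^2 .$$
Because $1/(n\tau)\le\delta$, we obtain
$$\Sigma(\theta)=\Gamma\vartheta\vartheta^\top+E,\qquad \Gamma\asymp n^\eta\delta/h,\qquad \|E\|\lesssim1,\qquad |Q_\vartheta E\vartheta|\lesssim\delta .$$
By (3), $|T(\theta)-\vartheta|\lesssim n^{-\eta}h$, so the cap is invariant.

If $c>pK(0)$, any window with $N_j\ge c$ has at least $p+1$ positive weights. Almost surely, all such windows have full rank. Thus $\Sigma$ and $T$ are continuous on the cap, and Brouwer's theorem gives a fixed point. ∎

### 4.1. Proofs of the Lemmas

**Proof of Lemma 4.1.** Let $\kappa=\theta^\top\theta_0$, $\gamma=\gamma_\theta$ and $G(t)=E(Y\mid\theta^\top X=t)$, so that $G'=\kappa\gamma$. Put
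$$\zeta_i=g(\theta_0^\top X_i)-G(t_i)-\gamma(t_i)\theta_0^\top z_i .$$
Stein's identity gives $E(z_i\zeta_i\mid t_i)=0$, and $E(\zeta_i\mid t_i)=0$. By (C2), $|\zeta_i|\le C\delta^2(1+|z_i|^2)$.

For a center $t$ put $v_i=(t_i-t)/h$ and $\chi_i=(1,v_i,z_i)\in\mathbb R^2\times\theta^\perp$. Subtracting $G(t)+\gamma(t)(\theta_0^\top X_i-\kappa t)$ from $Y_i$ leaves
$$r_i=\varepsilon_i+\zeta_i+\{\gamma(t_i)-\gamma(t)\}\theta_0^\top z_i+\{G(t_i)-G(t)-G'(t)hv_i\}.$$
At $t=t_j$, the coefficients of $v_i$ and $z_i$ in the weighted regression of $r_i$ on $\chi_i$ are $h\alpha_j$ and $\beta_j$.

The third term of $r_i$ is $O(h\delta|v_i||z_i|)$ and has mean zero given $t_i$. The fourth is $O(h^2v_i^2)$ and is independent of $z_i$. Also $h^2\le CM^{-1/2}$. Uniformly over $\theta$ and $M=M(t)\ge1$, Bernstein's inequality gives
$$\begin{aligned}
M^{-1}\sum_iK(v_i)\chi_i\chi_i^\top&=\operatorname{diag}\Bigl(1,\int v^2K,\,I\Bigr)+\tilde O(h+M^{-1/2}),\\
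M^{-1}\sum_iK(v_i)(1,v_i)r_i&=\tilde O(M^{-1/2}),\\
M^{-1}\sum_iK(v_i)z_ir_i&=M^{-1}\sum_iK(v_i)z_i\varepsilon_i+\tilde O\{(h+\delta)M^{-1/2}+h\delta\}.
\end{aligned}$$
The first term on the right of the last line is $\tilde O(M^{-1/2})$. None of these logarithmic factors depends on $C_0$. Choose $C_0$ so large that the error in the first line tends to zero for $M\ge\Lambda/2$, and solve the normal equations. ∎

**Proof of Lemma 4.2.** After averaging, the remainders in Lemma 4.1 contribute $\tilde O(h^3+h\delta)$. Replace $1/M(t_j)$ by $1/\{M(t_j)\vee\Lambda\}$ and extend the main sum to all $j$. By (2) this adds $\tilde O(h^4)$. The result is $n^{-1}\sum_ia_\theta(t_i)z_i\varepsilon_i$, where
$$a_\theta(t)=\sum_j\frac{\gamma_\theta(t_j)K\{(t-t_j)/h\}}{M(t_j)\vee\Lambda}.$$
For $M(t)\ge2\Lambda$, Bernstein's inequality gives $a_\theta(t)=\gamma_\theta(t)+\tilde O\{h+M(t)^{-1/2}\}$. At the other $\tilde O(1/h)$ observations, $a_\theta(t_i)=\tilde O(1)$. Thus, for $\delta\le h$,
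$$\sum_i|a_\theta(t_i)z_i-g'(\theta_0^\top X_i)QX_i|^2\lesssim h^{-1}+nh^2 .$$
Given the covariates, the difference from $A_n$ is therefore normal with standard deviation $\tilde O(hn^{-1/2})$. A union bound over a polynomial grid of $\theta$ completes the proof. ∎

**Proof of Lemma 4.3.** (a) The vector $d_j$ is the slope of the weighted regression of $Y_i-\gamma_j\theta_0^\top X_i=\tilde O(1)$ on $(1,X_i)$. The weighted sum of squared fitted values is at most that of the responses, which is $\tilde O(1)$.

Suppose $c>pK(0)$. Then $N_j>c>(k-1)K(0)$, and only $\tilde O(1)$ observations lie within $Lh$ of $t_j$. Hence some $k$ of them have weights $\gtrsim1$. They form a cluster $I$ for $\theta'$, and their fitted values are $\tilde O(1)$. Thus $\|d_j\|_\theta\lesssim F_I(\theta')$.

Otherwise $K$ is compact and $k=p+1$. A weighted least squares fit is a convex combination of the exact fits to $(p+1)$-subsets with positive weights. This is Jacobi's identity, a consequence of the Cauchy–Binet formula; see Subrahmanyam (1972). Each exact fit has norm $\tilde O(F_I)$, which again proves the bound. By (2), each cluster serves $\tilde O(1)$ windows, and the bound on $s(\theta)$ follows.

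(b) Events on disjoint sets of observations are independent. If the probabilities of a family of such events sum to at most $a$, then $q$ of them occur on disjoint sets with probability at most $a^q/q!$ (Erdős and Tetali, 1990). Take $q=\lceil e^2a+L\rceil$. By (2), a cluster meets $\tilde O(1)$ others. Lemma 4.6(a) now shows that, with overwhelming probability,
$$\#\{I:F_I\ge x\}\lesssim1+h^{-1}x^{p-l}\qquad\text{for all dyadic }1\le x\le n .$$
Put $y'=y/(\log n)^{C_1}$. Except with probability $\tilde O(h^{-1}y^{p-l})$, all $F_I$ are at most $y'$. Summing over the dyadic levels then gives
$$W_l\lesssim y'^2+h^{-1}y'^{(p+2-l)_+}.$$
For $l\ge p+2$, the second term is dominated by the first because $y\ge n^{1/8}$. For $l=p+1$ we may assume $y'\ge1/h$, as the claim is otherwise trivial. The logarithmic factor in the last display does not depend on $C_1$. Hence $W_l\le y^2$ if $C_1$ is large. ∎

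**Proof of Lemma 4.4.** We first claim that, for some $\eta>0$ and with probability tending to 1,
$$s(\theta)\le n^{-\eta}(\delta+h)/h\qquad\text{for all }\theta\in\Theta_n. \tag{7}$$
For $\Delta=h,2h,4h,\dots$, cover the cap of radius $\Delta$ about $\theta_0$ by $O\{(\Delta/h)^{p-1}\}$ caps of radius $h$. Stop when $\Theta_n$ is covered. Apply Lemma 4.3(b) at the centers, with $y^2=n^{1-2\eta}h\Delta$. The total failure probability is $\tilde O\{n^{\eta\nu}\max_\Delta\mu(\Delta)\}$, with $\mu$ as in (6).

The function $\mu$ is a power of $\Delta$, and $\mu(h)\asymp n^{(2-3\nu)/10}$. By the definition of $\Theta_n$, its value at the largest $\Delta$ is also at most a negative power of $n$. For small $\eta$, Lemma 4.3(a) gives (7).

By (4), the number of sparse windows, and the Cauchy–Schwarz inequality, we have for $s=s(\theta)\le1/h$
$$\begin{gathered}
\langle\alpha^2\rangle\le s+\tilde O(h^2),\qquad |\langle\gamma\alpha\rangle|\lesssim h,\qquad |\langle\gamma\beta\rangle|\lesssim h^2+h\delta,\\
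|B(\theta)|\lesssim h^3+h^2\delta+hs,\qquad \langle|\beta|^2\rangle\lesssim h^4+h^2\delta^2+h^2s.
\end{gathered}\tag{8}$$
The uniform law of large numbers also gives $\langle\gamma^2\rangle=\lambda(\theta)+o_p(1)$.

*Descent for $\delta>h$.* Write $\Sigma(\theta)=\Sigma_0+E$, where $\Sigma_0=\hat\lambda\theta_0\theta_0^\top+a\theta\theta^\top$, $\hat\lambda=\langle\gamma^2\rangle$ and $a=\langle\alpha^2\rangle$. Let $\varphi$ be the angle between $\theta$ and $\theta_0$. The leading eigenvector $e$ of $\Sigma_0$ lies on the arc between them. Its angle $\psi$ from $\theta$ and the spectral gap $\Gamma$ satisfy
$$a+\hat\lambda\exp(2i\varphi)=\Gamma\exp(2i\psi).$$
It follows that $(a+\hat\lambda)\cos\varphi\le\Gamma\le a+\hat\lambda$ and $\psi\ge\delta/\{C(1+a)\}$.

As $|Q_e\theta|$ and $|Q_e\theta_0|$ are at most $\delta$, (7) and (8) yield
$$\|E\|\lesssim h+hs,\qquad |Q_eEe|\lesssim h\delta+h^2+hs.$$
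Thus $\|E\|=o(1)$ and $|Q_eEe|=o(\delta)$. By (3), the angle between $T(\theta)$ and $e$ is $o\{\delta/(1+a)\}$. One step therefore reduces the angle with $\theta_0$ by at least
$$\frac{\delta}{C(1+a)}\ge\frac{\min(\delta,n^\eta h)}{C}.$$
The iteration reaches $\{\delta\le h\}$ within $O(n^{-\eta}/h+\log n)=o(n^{1/5})$ steps.

*Expansion for $\delta\le h$.* Here $s\lesssim W_k(\theta_0)/(nh^2)\lesssim h$ by (5). Put $E'=\Sigma(\theta)-\hat\lambda\theta_0\theta_0^\top$. Use (8), $|Q\theta|\le\delta$ and $|\theta_0^\top u|\le\delta|u|$ for $u\perp\theta$. This gives
$$\|E'\|\lesssim h,\qquad QE'\theta_0=\langle\gamma\beta\rangle+B(\theta)+\tilde O(h\delta).$$
The sparse part of $\langle\gamma\beta\rangle$ is $\tilde O(h^3s^{1/2})$. Lemma 4.2 and (3) now give
$$T(\theta)-\theta_0=\{\lambda_0^{-1}I+o(1)\}\{A_n+B(\theta)+\tilde O(h\delta+h^3)\}.$$
The right side is $\tilde O(h^2)$. So all subsequent iterates have $\delta\lesssim h^2$, and a second application proves the lemma. ∎

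**Proof of Lemma 4.5.** Lemmas 4.1 and 4.3 allow us to classify the windows as dense or sparse at $\theta_0$. The dense ones contribute $\tilde O(h^3)$.

Passing from $\theta_0$ to $\theta$ changes every kernel argument, and every sparse $N_j$, by at most $n^{-1/10}$. Note that $|(\theta^\top d)Q_\theta d|\le\|d\|_\theta^2/h$. By (5), for $\eta\le1/10$ each of the following operations changes $B$ by $\tilde O(n^{-2/5-\eta})$:

* replacing $\theta$ by $\theta_0$ in the form $(\theta^\top d)Q_\theta d$;
* changing each $\rho_j$ by $\tilde O(n^{-\eta})$;
* changing each $d_j$ by $\tilde O(n^{-\eta}F_I)$ in norm, where $I$ is its cluster.

Let $\mathcal B\subset[-L,L]$ be bounded away from zero and have measure $\tilde O(n^{-\eta})$. Call a sparse window $j$ *exceptional* if $(t_i-t_j)/h\in\mathcal B$ for some $i$. By Lemma 4.6(b), the sum of $F_I\wedge n$ over the clusters that can serve an exceptional window has mean $\tilde O(n^{-\eta}/h)$. With probability tending to 1, the sum of their $F_I^2$ is therefore $\tilde O(n^{-2\eta}h^{-2})$. Exceptional windows may thus be ignored on both sides of (a) and (b).

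(a) Take $\mathcal B=\{v:||v|-1|\le n^{-\eta}\}$ with $\eta$ small. In a nonexceptional window, the observations with positive weight are the same at $\theta$ and $\theta_0$, and their weights exceed $n^{-1/20}$.

Windows with at most $p$ such observations are dropped. For those with at least $p+2$, the proof of Lemma 4.3(a) bounds the total contribution by $\tilde O\{n^{1/20}W_{p+2}(\theta_0)/(nh)\}=\tilde O(n^{-1/2})$.

If a window consists of a set $I$ of exactly $p+1$ observations, then $b_j$ interpolates them and does not depend on $\theta$. Taylor's formula shows that $d_j$ differs from $(a_I/h)\theta_0+\beta_I$ by $\tilde O(h^2F_I)$ in norm. This proves (a).

(b) Fix $v_*>0$ with $K(2v_*)>0$. Put $H=\log(K+n^{-10})$ and
$$\mathcal B=\{v:|v|\ge v_*,\ H(|v|-n^{-1/10})-H(|v|+n^{-1/10})>n^{-1/20}\}.$$
On $[0,\infty)$, the function $H$ is monotone with total variation $O(\log n)$. Markov's inequality gives $|\mathcal B|\lesssim n^{-1/20}$, and $\mathcal B\subset[-L,L]$ for large $n$.

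In a nonexceptional window, the weights $w_i$ at $\theta$ and the truncated weights $\tilde w_i$ at $\theta_0$ satisfy
$$|w_i-\tilde w_i|\le Cn^{-1/20}(w_i\wedge\tilde w_i+n^{-10}).$$
For arguments smaller than $v_*$ this follows from the Lipschitz property.

If either fit is retained, both total weights exceed $c-o(1)$. The proof of Lemma 4.3(a) then applies to both fits with a common cluster $I$. In particular, both slopes are $\tilde O(h^{-2})$. Let $r_i$ be the residuals of the second fit, and let $f_i$ be the first fitted value minus the second. The normal equations give
$$\sum_iw_if_i^2=\sum_i(w_i-\tilde w_i)r_if_i\lesssim n^{-1/20}\Bigl(\sum_iw_if_i^2\Bigr)^{1/2}+n^{-5},$$
because $\sum\tilde w_ir_i^2\lesssim1$. Thus $f_i=\tilde O(n^{-1/20})$ on $I$, and the slopes differ by $\tilde O(n^{-1/20}F_I)$ in norm. The two values of $\gamma_j$ differ by $\tilde O(\delta)$. Decreasing $\eta$ to absorb the logarithms completes the proof. ∎

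### 4.2. Two Lemmas on Small Clusters

**LEMMA 4.6.** *Let $\theta$ be nonrandom and $x\ge1$.*

*(a) For fixed $l>p$, the expected number of $l$-clusters with $F_I\ge x$ is $\tilde O(h^{-1}x^{p-l})$.*

*(b) Let $\mathcal B\subset\{v:|v|\ge v_*\}$ be a Borel set, where $v_*>0$ is fixed. Consider the $(p+1)$-clusters with $F_I\ge x$ for which two observations with indices within $5Lh$ of the cluster satisfy $(t_i-t_j)/h\in\mathcal B$. Their expected number is $\tilde O(|\mathcal B|h^{-1}x^{-1})$.*

*(c) The expected number of pairs of distinct intersecting $(p+1)$-clusters with $F_I,F_J\ge x$ is $\tilde O(h^{-1}x^{-5/4})$.*

**Proof.** Choose one member of the cluster as a base point and label it 1. The expected number of possible base points is $\tilde O(1/h)$. Use the coordinates $y_i=((t_i-t_1)/h,\ z_i-z_1)\in\mathbb R^p$. The other members lie in a ball of radius $\tilde O(1)$, on which $n$ times their density is $\tilde O(1)$. It therefore suffices to bound Lebesgue measures in this ball.

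(a) If $F_I\ge x\ge2$, some unit vector $e$ satisfies $|e^\top y_i|\le C/x$ for all $i\in I$. At the cost of a logarithmic factor, $e$ can be taken from a net of $O(x^{p-1})$ directions. For each direction, the $l-1$ points lie in a slab of volume $\tilde O(1/x)$. The total measure is $\tilde O(x^{p-l})$. For $x<2$ the bound is immediate.

(b) If one of the two observations is outside $I$, integrating its index gives the additional factor $\tilde O(|\mathcal B|)$.

Suppose both are in $I$, and take one as the base point. For $x$ up to a large power of $\log n$, the restriction to $\mathcal B$ alone gives the bound. For larger $x$, the $z$-component of the net direction must have length $\gtrsim1$, because one $y_i$ has first coordinate at least $v_*$ in absolute value. The slab bound in (a) then holds for each fixed value of the first coordinates. Integrating these last gives the factor $|\mathcal B|$.

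(c) Take the base point in $I\cap J$ and choose $i\in J\setminus I$. The simplex spanned by $J$ has volume $\tilde O(1/x)$. So either $y_i$ is within $x^{-1/4}$ of the affine hull of $J\setminus\{i\}$, or the face spanned by $J\setminus\{i\}$ has volume $\tilde O(x^{-3/4})$.

In the first case, integrate $y_i$ and then apply (a) to $I$. This gives $\tilde O(x^{-5/4})$. In the second case, the volume of the face is a constant times a product of successive distances to affine subspaces of codimensions $p,\dots,2$. Its power $-5/3$ therefore has integral $\tilde O(1)$. Markov's inequality again gives $\tilde O(x^{-5/4})$. ∎

**LEMMA 4.7.** *(a) Given the indices $t_i=\theta_0^\top X_i$, the vector $a_I\beta_I$ is distributed as $\Xi/V_I$, where*
$$\Xi=\sigma^2\xi\,(Z_0^2+|Z|^2)^{1/2}Z/Z_0^2 .$$
*Here $\xi$, $Z_0$ and $Z$ are independent and standard normal in $\mathbb R$, $\mathbb R$ and $\theta_0^\perp$. As $x\to\infty$, $x^{1/2}P(|\Xi|>x)$ has a finite positive limit. For unit $e\perp\theta_0$,*
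$$x^{1/2}P(|e^\top\Xi|>x)\to(2/\pi)^{1/2}\sigma c_p .$$

*(b) Let $K$ be compact and $c<(p+1)K(0)$. With $\psi_I$ and $R_n$ as in the proof of Theorem 3.2, $\sum_I\psi_I/R_n\to D\in(0,\infty)$ and $\max_I\psi_I/R_n\to0$ in probability.*

**Proof.** (a) Remove the intercept by projecting the $p+1$ interpolation equations orthogonally to the constants. Rotate so that the centered vector of the $t_i/h$ becomes $(V_I,0,\dots,0)$. The equations become
$$e_1=V_Ia_I+G_1^\top\beta_I,\qquad e_2=G_2\beta_I,$$
where $G_2$ is a square matrix of order $p-1$, and all entries of $e_1/\sigma$, $e_2/\sigma$, $G_1$ and $G_2$ are independent standard normal variables.

The vector $(\beta_I/\sigma,-1)$ spans the kernel of $(G_2,e_2/\sigma)$, which is a uniformly distributed line. Hence $\beta_I$ is distributed as $\sigma Z/|Z_0|$. Given $\beta_I$, the variable $V_Ia_I$ is $N(0,\sigma^2+|\beta_I|^2)$. This proves the representation. The tail formulas follow from $P(|Z_0|<y)\sim(2/\pi)^{1/2}y$ and dominated convergence.

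(b) Attach $\psi_I$ to the member $i$ of $I$ with the smallest index, and call it $\psi_i$. Put $\psi_i=0$ if there is no such set with $\omega_I>0$. The value $\psi_i$ depends only on the indices within $2h$ of $t_i$. By (2) and Lemma 4.1, we may restrict attention to $|t_i|\le\log n$ and $M(t_i)\le\Lambda$.

If $\psi_i>0$, then $p$ other indices lie within $2h$ of $t_i$, and all the remaining ones avoid $[t_i,t_i+h)$. Because $p\ge2$, the function $V^{-3/2}$ is locally integrable in the $p$ gaps. Hence
$$E(\psi_i^q\mid t_i=t)\le CM(t)^pe^{-M(t)/2},\qquad q=1,2,3. \tag{9}$$
If $M(t)=y$ is held fixed, the rescaled neighboring indices converge in total variation to a Poisson process of rate $y$. Substitute $y=M(t)$ in both tails. Then $|t|\sim\{2\log(nh)\}^{1/2}$, and (9) justifies dominated convergence:
$$R_n^{-1}E\sum_i\psi_i\to2\int_0^\infty\!\!\int y^{p+2}e^{-y(v_{p+2}-v_0)}\{\omega(x)/V(x)\}^{1/2}\,dx\,dy=D .$$
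The limit is finite by (9). It is positive because $\omega>0$ when the inner gaps are small and the two outer gaps exceed 1.

It remains to bound the variance. Pairs with $|t_i-t_j|\le4h$ contribute $\tilde O(1/h)$, by (2) and (9). For more distant pairs, the joint conditional law of the two neighborhoods is within $\tilde O(1/n)$ in total variation of the product of their separate laws. Indeed, both are that close to the law of independent Poisson processes, since the neighborhoods have probability $\tilde O(1/n)$. With the third moments in (9), these pairs contribute $\tilde O(n^{-1/3}h^{-2})$. The variance is thus $o(R_n^2)$.

Finally, (9) gives $\max_i\psi_i^2\le\sum_i\psi_i^2=O_p(R_n)$. ∎
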